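# Learning Selection Bias from Random Unbiased Perturbations in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a scalar covariate under two simultaneous shifts. The law of $Y\mid X$ undergoes a random unbiased perturbation (RUP), and each unit is then recorded with an unknown probability $\pi(X,Y)$. Selection alone makes the regression function unidentifiable. We show that the perturbation can make it estimable, without an instrument, a validation sample or a parametric model for $\pi$.

We assume that the mean law and $\pi$ are $\beta$-Hölder in $x$, and that $\pi$ is bounded below and Lipschitz in $y$. The RUP is non-degenerate, has variance scale $\delta^2$ and comparable fourth moments, and is independent beyond a distance $\lambda$ with $\lambda^\beta\le\delta^2$. It also satisfies an alignment condition, which is automatic for finitely many outcome values and holds in the Gaussian additive model. Over this class, with $\tau=\delta^2\lambda$, the minimax pointwise squared risk is of order

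$$\min\Big\{1,\ \frac1{n_{\rm eff}}+\frac1{\delta^2(n-n_{\rm eff})}\Big\}^{\frac{2\beta}{2\beta+1}},\qquad n_{\rm eff}=\frac n{1+n\tau}.$$

For fixed $\delta$ and $\tau\asymp1/n$, this is the rate for clean i.i.d. data. For finite outcomes and perturbations of fixed scale on known bins, two datasets sharing the same $\pi$ attain the displayed rate with no smoothness of $\pi$. In that setting one dataset admits no uniformly consistent estimator.

## 1 Introduction

Many datasets are distorted twice. An airline that learns about delays from passenger feedback sees one day's weather, and it hears disproportionately from delayed passengers. A clinic's test results reflect this season's local outbreaks, and they over-represent people who felt ill. The first distortion is random and would average out over days or seasons. The second is systematic and would not.

Lyubarskaja and Rothenhäusler [11] model the first distortion as a *random unbiased perturbation*. The target law $P_0$ is replaced by a random law $P_\xi$ with the same covariate distribution and, on average, the same regression function $f$. For local polynomial estimators, they show that a perturbation of strength $\tau$ replaces $n$ by $n_{\rm eff}=n/(1+n\tau)$ in the risk bound. They propose, as future work, separating a shift into systematic and random parts.

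We solve this problem for a systematic part caused by outcome-dependent selection. Let $P^\pi_\xi$ be the law of a recorded unit and $\hat P$ the empirical law. Then

$$\hat P-P_0=\underbrace{(\hat P-P^\pi_\xi)}_{\text{sampling}}+\underbrace{(P^\pi_\xi-P_\xi)}_{\text{systematic}}+\underbrace{(P_\xi-P_0)}_{\text{random}}.$$

One might expect the three errors to add, leaving only a worst-case bound for the middle term. In fact the last term carries the information needed to estimate the middle one.

**Why the perturbation helps.** Take a binary outcome with success probability $p$, perturbed to $p+\Delta$ on a bin of width $\lambda$. Suppose successes and failures are recorded with probabilities $\pi_1$ and $\pi_0$. Their expected counts in the bin are

$$n\lambda\,\pi_1p\Big(1+\frac\Delta p\Big)\qquad\text{and}\qquad n\lambda\,\pi_0(1-p)\Big(1-\frac\Delta{1-p}\Big).$$

Averages over bins determine only $\pi_1p$ and $\pi_0(1-p)$. The *relative* fluctuations between bins do not involve $\pi$, and their ratio determines the odds $p/(1-p)$. We extend this observation to real-valued outcomes, to unknown functions $\pi(x,y)$, and to fluctuations far below the sampling noise in any one bin.

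**Our contributions.** The results involve a second effective sample size,

$$n_{\rm sel}=\delta^2(n-n_{\rm eff})=\frac{(n\tau)^2}{\lambda(1+n\tau)},\qquad \tau=\delta^2\lambda. \tag{1}$$

Up to the factor $\delta^2$, the observations lost to the random shift are the ones available for learning the systematic shift.

1. **Estimation under unknown selection.** For smooth selection and a regular RUP (Definition 1) with $\lambda^\beta\le\delta^2$, we construct an estimator from the recorded units of one dataset. For finite outcomes and for Gaussian additive perturbations, its squared error is $O((1/n_{\rm eff}+1/n_{\rm sel})^{2\beta/(2\beta+1)})$. Dirichlet reweighting is covered with one extra term (Theorem 3.1).
2. **Fundamental limits.** This rate, capped at one, is minimax over the model class of Theorem 4.1, for all $n\ge2$ and all $\lambda^\beta\le\delta^2$. For fixed $\delta$, uniform consistency is therefore possible exactly when $n^{-2}\ll\tau\ll1$. Too little perturbation prevents consistency, as does too much.
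3. **Selection without smoothness.** For finite outcomes and non-degenerate perturbations of fixed scale on known bins, two datasets overcome any common measurable $\pi$ that is bounded below. One dataset does not (Theorem 5.1).

**Related work.** The RUP model [11] builds on the random shifts of Jeong and Rothenhäusler [8]. Jin and Rothenhäusler [9] also combine systematic and random shifts. Their systematic part is a covariate shift, whereas ours changes $Y\mid X$. For bounded outcome-dependent selection, Aronow and Lee [2] give partial identification and Sahoo, Lei and Wager [16] give worst-case optimal rules. The ambiguity in those models does not shrink with $n$.

Point identification under such selection usually rests on a parametric outcome law [12] or on a *shadow variable*, which predicts $Y$ but is excluded from $\pi$ [6, 10]. See [4] for weak shadow variables. Our moment equation is the one used in that literature, and our alignment condition plays the role of the representer condition of Li, Miao and Tchetgen Tchetgen [10]. We exclude no observed variable from $\pi$. Instead, the fine-scale position of $X$ acts as many weak shadow variables.

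Several other ingredients have precedents. Deleting diagonal terms comes from jackknife instrumental variables [1], and the form of (1) parallels many-weak-instrument asymptotics [5]. Min–max moment criteria appear in [7]. Pair correlations of point processes are invariant under independent thinning [3], and separation of scales is used against spatial confounding [15]. Shifts across observed contexts are used to detect selection bias in [13]. We know of no earlier minimax result for regression under both an RUP and unknown selection.

Section 2 gives the model and examples. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats two datasets. Proofs are in the appendices.

## 2 Random Unbiased Perturbations with Selection

### 2.1 Model definition

Fix $\beta>0$, $L\ge1$ and $x_0\in[0,1]$. Let $\ell$ be the largest integer strictly below $\beta$, and define the Hölder norm

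$$\|g\|_{(\beta)}=\sum_{j\le\ell}\|g^{(j)}\|_\infty+\sup_{x\ne x'}\frac{|g^{(\ell)}(x)-g^{(\ell)}(x')|}{|x-x'|^{\beta-\ell}}.$$

We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for moment norms of random variables. In the theorems and their proofs, constants $c,C>0$ depend only on $\beta$ and $L$.

First a perturbation $\xi\sim\Xi$ is drawn. Given $\xi$, the pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. from $P_\xi$, where $n\ge2$ and $X\sim\mathrm{Unif}[0,1]$ under every $P_\xi$. Unit $i$ is then recorded ($S_i=1$) independently with probability $\pi(X_i,Y_i)$. The function $\pi$ does not depend on $\xi$. We observe $n$ and the recorded pairs.

For a function $g(x,y)$, put

$$P_\xi g(x)=\mathbb E_\xi[g(x,Y)\mid X=x],\qquad \bar Pg=\mathbb E_\Xi P_\xi g .$$

The perturbation is unbiased, so the target is $f(x)=\mathbb E_\Xi\mathbb E_\xi[Y\mid X=x]$.

**Assumption 1 (Mean law).** The mean conditional law has a density $\bar p(y\mid x)$ with respect to a measure $\mu$, and $\int e^{|y|}\|\bar p(y\mid\cdot)\|_{(\beta)}\,d\mu(y)\le L$.

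**Assumption 2 (Selection).** The weight $a_*=1/\pi$ belongs to

$$\mathcal A=\big\{a\ge1:\ \|a(\cdot,y)\|_{(\beta)}\le L,\ \ \|a(\cdot,y)-a(\cdot,y')\|_{(\beta)}\le L|y-y'|\ \text{ for all }y,y'\in\mathbb R\big\}.$$

The dependence of $\pi$ on $y$ need not be weak or monotone.

Let $v:\mathbb R\to\mathbb R^m$, with $m\le L$, be an $L$-Lipschitz feature map with $v(0)=0$ and $v_1(y)=y$. Suppose that $\Sigma(x)=\mathrm{Cov}_{\bar P}(v(Y)\mid X=x)\succeq L^{-1}\mathrm{Id}$. Define

$$\Delta=P_\xi v-\bar Pv,\qquad Dg=\Sigma^{-1}\big(\bar P(vg)-\bar Pv\,\bar Pg\big),\qquad Rg=P_\xi g-\bar Pg-\Delta^\top Dg .$$

Thus $\Delta_1$ is the shift of the regression function. The term $Rg$ is the shift of the part of $g$ that is uncorrelated with the features.

**Definition 1 (Regular RUP).** Let $0<\lambda\le1$ and $0<\delta\le\kappa\le1$. An RUP is *$(\lambda,\delta,\kappa)$-regular* if the following hold for some such $v$.

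1. **Finite range.** The families $(P_\xi(\cdot\mid x))_{x\in A}$ and $(P_\xi(\cdot\mid x))_{x\in A'}$ are independent whenever $|x-x'|>\lambda$ for all $x\in A$ and $x'\in A'$.
2. **Variance scale.** We have $\|\Delta(x)\|_4\le L\delta$ for all $x$. For every interval $J\subset[0,1]$ of length $\lambda$, $\mathrm{Cov}(\lambda^{-1}\int_J\Delta)\succeq L^{-1}\delta^2\,\mathrm{Id}$.
3. **Alignment.** For all $x,x'$ and all $g$ with $\bar Pg^4(x)<\infty$,
$$\mathbb E_\Xi[Rg(x)\Delta(x')]=0,\qquad \|Rg(x)\|_4\le L\kappa\delta\,\big(\bar Pg^4(x)\big)^{1/4}.$$

Let $\mathcal M(\lambda,\delta,\kappa)$ be the class of models satisfying Assumptions 1–2 and Definition 1. We set $\tau=\delta^2\lambda$. For $1/\lambda$ independent equal bins, this is the strength defined in [11].

### 2.2 Examples of regular RUPs

**Proposition 2.1.** *Under Assumption 1, the following RUPs are regular, provided $L$ is large enough in terms of the fixed constants of the example.*

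*(a) Finite outcomes, with $\kappa=\delta$. The outcome takes $m+1$ fixed values, each with mean probability at least $c_0>0$. The perturbation has range $\lambda$, and the deviations of the first $m$ probabilities satisfy condition 2 with a fixed constant. It is otherwise arbitrary.*

*(b) Gaussian additive perturbations, with $\kappa=\delta$. Here $Y=f(X)+\Delta(X)+\mathcal N(0,\sigma^2)$, where $\Delta$ is a centered Gaussian field with covariance $\delta^2\sigma^2\rho$. The correlation kernel $\rho$ vanishes beyond distance $\lambda$ and has average at least $c_0$ on $J\times J$ for every interval $J$ of length $\lambda$.*

*(c) Dirichlet reweighting, with $\kappa=1$ and $\delta^2=1/(\alpha+1)$. On bins of width $\lambda$, the laws of $\varepsilon=Y-f(X)$ are independent Dirichlet processes with concentration $\alpha$. Their common base law has mean zero and variance $\sigma^2>0$.*

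Example (b) contains the correlated noise model of [11] with Gaussian errors. For integer $\alpha$, example (c) gives the $\alpha$ quantile cells of $\varepsilon$ the normalized exponential weights of the partition model in [11]. It differs from that model by also perturbing within each cell.

## 3 Upper Bounds under Unknown Selection

### 3.1 The estimator

The true weight satisfies $P_\xi(\pi a_*)\equiv1$ for every $\xi$. Correctly reweighted data therefore show no fine-scale fluctuation in their covariate density beyond sampling noise. We search for a weight with this property.

Let $I\subset[0,1]$ be an interval of length $h$ containing $x_0$, and put $U(x)=(x-x_0)/h$ and $q=3\ell+1$. Starting from the left end of $I$, lay down $K=\lfloor h/(2(q+1)\lambda)\rfloor$ consecutive cells of length $2(q+1)\lambda$, with left endpoints $x_k$. Define

$$\psi_k=\frac1\lambda\sum_{j=0}^q(-1)^j\binom qj\mathbf 1_{[x_k+2j\lambda,\ x_k+(2j+1)\lambda)} .$$

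Each $\psi_k$ is orthogonal to polynomials of degree at most $3\ell$. We measure fine-scale covariation by

$$\hat\Gamma(a,b)=\frac1{Kn(n-1)}\sum_{k=1}^K\sum_{i\ne j}S_iS_j\,\psi_k(X_i)\psi_k(X_j)\,a(X_i,Y_i)\,b(X_j,Y_j).$$

The test functions are

$$\mathcal B=\Big\{\sum_{j=0}^{2\ell}U(x)^jg_j(y):\ g_j\text{ locally Lipschitz},\ |g_j(0)|\le1,\ |g_j'(y)|\le1+|y|\text{ a.e.}\Big\}.$$

Write $a^\circ$ for the degree-$\ell$ Taylor polynomial of $a$ in $x$ at $x_0$, and choose

$$\hat a\in\arg\min_{a\in\mathcal A}\ \sup_{b\in\mathcal B}|\hat\Gamma(a^\circ,b)| . \tag{2}$$

This problem is convex. Its criterion is continuous in finitely many Taylor coefficients, which range over a compact set, so a measurable minimizer exists.

Let $W$ be supported on $I$, with $|W|\le C/h$ and $\int Wu=u(x_0)$ for all polynomials $u$ of degree at most $\ell$. Put $\hat Q(g)=n^{-1}\sum_iS_iW(X_i)g(Y_i)$ and $\hat a_0(y)=\hat a(x_0,y)$. The estimator is

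$$\hat f(x_0)=\frac{\hat Q(y\,\hat a_0)}{\max\{\hat Q(\hat a_0),1/L\}},\quad\text{clipped to }[-L,L].$$

If $K=0$, set $\hat f(x_0)=0$. The construction uses $\beta$, $L$, $\lambda$ and $h$. It does not use the features $v$, the noise law or any bin boundaries.

### 3.2 Risk bound

**Theorem 3.1.** *Suppose $\lambda^\beta\le\delta^2$, and take $h=\min\{1,\,1/n_{\rm sel}+\kappa^2\lambda\}^{1/(2\beta+1)}$. Then*

$$\sup_{\mathcal M(\lambda,\delta,\kappa)}\mathbb E_\Xi\mathbb E_\xi\big[(\hat f(x_0)-f(x_0))^2\big]\le C\min\Big\{1,\ \frac1{n_{\rm sel}}+\kappa^2\lambda\Big\}^{\frac{2\beta}{2\beta+1}}.$$

When $\kappa=\delta$, we have $\kappa^2\lambda=\tau$. Since $n_{\rm sel}\le n$, the sum in braces is then of order $1/n_{\rm eff}+1/n_{\rm sel}$. The same holds for $\kappa=1$ if $\delta$ is bounded below or if $n\tau=O(1)$. In the latter case (1) gives $\lambda=O(1/n_{\rm sel})$.

The proof does not need $\hat a$ to be close to $a_*$. It shows only that the remaining distortion $\pi\hat a$ is nearly uncorrelated with $Y$. This is why the infinite-dimensional dependence of $\pi$ on $y$ does not change the exponent.

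## 4 Minimax Lower Bounds under Unknown Selection

**Theorem 4.1.** *Let $L\ge L_0(\beta)$ and $\lambda^\beta\le\delta^2$. Even if the covariates of unrecorded units are observed,*

$$\inf_{\tilde f}\sup_{\mathcal M(\lambda,\delta,\delta)}\mathbb E_\Xi\mathbb E_\xi\big[(\tilde f-f(x_0))^2\big]\ge c\min\Big\{1,\ \frac1{n_{\rm eff}}+\frac1{n_{\rm sel}}\Big\}^{\frac{2\beta}{2\beta+1}}.$$

The term $1/n_{\rm sel}$ comes from two binary-outcome models in which a single unit has the same observed law. All information that separates them lies in the dependence between nearby units. Without the perturbation the two models are indistinguishable, so selection alone leaves a risk of constant order. The contribution of $\tau$ comes from a standard Gaussian shift argument.

**Corollary 4.1.** *Under the conditions of Theorem 4.1, the minimax risk over $\mathcal M(\lambda,\delta,\delta)$ is of order $\max\{1,N\}^{-2\beta/(2\beta+1)}$, with $N$ as follows.*

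| Regime | $N$ |
|---|---|
| $n\tau\le1$ | $n^2\tau\delta^2$ |
| $1\le n\tau\le\delta^{-2}$ | $n\delta^2$ |
| $n\tau\ge\delta^{-2}$ | $1/\tau$ |

This follows from the two theorems and (1). In the last regime $N\asymp n_{\rm eff}$, so unknown selection costs nothing in rate. For fixed $\delta$ and $\tau\asymp1/n$, the scaling emphasized in [11], we get $N\asymp n$.

## 5 Selection without Smoothness: Two Datasets

With one dataset, smoothness is what distinguishes $\pi$ from the perturbation. With two, it suffices that $\pi$ stays the same while the perturbation is redrawn.

**Assumption 3.** The outcome lies in a known set of at most $L$ points of $[-L,L]$. The bins $[b\lambda,(b+1)\lambda)$ are known. On bin $b$, $P_\xi(y\mid x)=p(y\mid x,\xi_b)$ with i.i.d. $\xi_b$, where

$$\|p(y\mid\cdot,\xi_b)\|_{(\beta)}\le L,\qquad \mathbb E\big[p(\cdot\mid x,\xi_b)\,p(\cdot\mid x,\xi_b)^\top\big]\succeq L^{-1}\mathrm{Id}.$$

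A unit in bin $b$ is recorded with probability $\nu_b\,\pi(x,y)$. Here $\pi$ is any measurable function into $[1/L,1]$. The $\nu_b\in[1/L,1]$ are i.i.d., independent of $\xi$, and of unknown law.

The matrix condition says that the perturbation is non-degenerate with $\delta\asymp1$. The factors $\nu_b$ allow the overall recording rate to fluctuate as well.

**Theorem 5.1.** *Consider all models satisfying Assumption 3, with $L\ge L_0(\beta)$.*

*(a) Suppose two datasets of $n$ units each share $\pi$ and have independent copies of $(\xi,\nu)$. Then some estimator satisfies, uniformly over the class,*

$$\mathbb E\big[(\hat f(x_0)-f(x_0))^2\big]\le C\min\Big\{1,\ \lambda+\frac1{n^2\lambda}\Big\}^{\frac{2\beta}{2\beta+1}}.$$

*This rate is minimax when $n\lambda\le1$.*

*(b) With one dataset, the minimax risk is at least $1/16$ for every $n$ and $\lambda$.*

The rate in (a) is that of Corollary 4.1 with $\delta\asymp1$. The estimator compares pairs of units within a dataset with pairs across datasets, and $\pi$ cancels from the comparison.

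## 6 Discussion

Random and systematic shifts interact. In the models studied here, a worst-case treatment of selection leaves an error of constant order, while using the perturbation can recover the i.i.d. rate. The gain requires that outcome-dependent selection does not itself respond to the perturbation.

Three questions remain. First, our estimators take $\lambda$ and the bandwidth as inputs, and we have not studied adaptation. Second, we do not determine the rate when $\delta^2<\lambda^\beta$. Third, Theorem 4.1 is a statement about a class of mechanisms, and a particular known mechanism may allow faster rates. Mechanisms without alignment, such as the partition model of [11] with continuous noise and constant weights on cells, are outside Theorem 3.1.

## A Validity of the Examples (Proposition 2.1)

**(a)** Choose $v$ so that $1,v_1,\dots,v_m$ span all functions on the outcome set. Then $Rg=0$ for every $g$. The lower bound on the mean probabilities bounds $\Sigma$ below. Condition 2 holds because $\Delta$ is a fixed invertible linear image of the probability deviations.

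**(b)** Take $v(y)=y$. Conditions 1 and 2 are immediate. Fix $x$. The standardized versions $Y'$ and $\Delta'$ of $Y$ and $\Delta(x)$ are jointly normal, with correlation $r=\delta/\sqrt{1+\delta^2}$. Expand $g=\sum_kg_kH_k(Y')$ in orthonormal Hermite polynomials. Then $P_\xi g=\sum_kg_kr^kH_k(\Delta')$, and the terms $k=0,1$ are $\bar Pg$ and $\Delta\,Dg$. Hence

$$Rg=\sum_{k\ge2}g_kr^kH_k(\Delta').$$

This is uncorrelated with each $\Delta(x')$, because $\mathbb E[\Delta(x')\mid\Delta']$ is linear in $\Delta'$. Nelson's inequality [14] states that $\|\sum_kc_kH_k\|_4^2\le\sum_k3^kc_k^2$. If $3r^2\le1$, it gives $\|Rg\|_4\le3\delta^2(\bar Pg^2)^{1/2}$. Otherwise $\delta^2>1/2$, and Jensen's inequality gives $\|Rg\|_4\le C(\bar Pg^4)^{1/4}$, which suffices.

**(c)** Take $v(y)=y$, and let $G$ be the Dirichlet process of a bin. For functions $u,u'$ centered under the base law, the Pólya urn formulas give

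$$\mathbb E[Gu\,Gu']=\delta^2\,\mathbb E[uu'],\qquad \mathbb E(Gu)^4=\frac{3\alpha(\mathbb Eu^2)^2+6\,\mathbb Eu^4}{(\alpha+1)(\alpha+2)(\alpha+3)}\le3\delta^4\,\mathbb Eu^4 .$$

Here $\Delta=G\varepsilon$ and $Rg=Gu$, where $u=g-\bar Pg-\varepsilon\,Dg$ is centered and uncorrelated with $\varepsilon$. This gives condition 3 and the moment bound in condition 2. Condition 1 holds because the bins are independent. An interval $J$ of length $\lambda$ meets at most two bins, so $\mathrm{Var}(\lambda^{-1}\int_J\Delta)\ge\delta^2\sigma^2/2$. ∎

## B Proof of Upper Bounds (Theorem 3.1)

Both $|f|$ and $|\hat f|$ are at most $L$, so we may assume that $h$ is below a small constant. From $\lambda^{\beta+1}\le\delta^2\lambda\le h^{2\beta+1}$ and the choice of $h$,

$$K\asymp h/\lambda\ge h^{-\beta/(\beta+1)},\qquad \frac1{n_{\rm sel}h}+\frac{\kappa^2}K\le Ch^{2\beta},\qquad \lambda^\beta\le\min\{\delta^2,h^\beta\}. \tag{3}$$

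Call a random quantity *small* if its absolute value is dominated by a random variable with $\|\cdot\|_2\le C\delta^2h^\beta$.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$, and set

$$T_k(g)=\langle\psi_k,P_\xi(\pi g)\rangle,\qquad M_k=\mathbb E_\Xi T_k,\qquad G_k=T_k-M_k,\qquad \Gamma_\xi(a,b)=\frac1K\sum_kT_k(a)T_k(b).$$

Then $\Gamma_\xi=\mathbb E_\xi\hat\Gamma$. By condition 1, the perturbations on the separate intervals supporting the $\psi_k$ are mutually independent. Taylor expansion at $x_k$, and conditions 2–3 with $|Dg|\le C(\bar Pg^2)^{1/2}$, give respectively

$$|\langle\psi_k,U^jF\rangle|\le C\lambda^\beta\|F\|_{(\beta)}\quad(j\le2\ell),\qquad \|P_\xi g(x)-\bar Pg(x)\|_4\le C\delta\,(\bar Pg^4(x))^{1/4}. \tag{4}$$

We also use that products, and reciprocals of functions bounded below, preserve bounded Hölder norms.

### B.1 Two lemmas

Let $\chi_t(y)=\mathbf 1\{0<t\le y\}-\mathbf 1\{y<t\le0\}$. For $j\le2\ell$, an *atom* is either $\phi=U^j\chi_t$ with weight $w_\phi=e^{-|t|/4}$, or $\phi=U^j$ with weight $1$. Assumption 1 gives $\bar P\phi^4\le Cw_\phi^4$ on $I$ and $\|\bar P(\pi\chi_t)\|_{(\beta)}\le Ce^{-|t|}$. By (3) and (4),

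$$|M_k(\phi)|\le C\lambda^\beta w_\phi,\qquad \|G_k(\phi)\|_4+\|T_k(\phi)\|_4\le C\delta w_\phi . \tag{5}$$

**Lemma B.1.** *Let $\Lambda$ be integration against a random finite signed measure with a finite second moment in $y$. If $\|\Lambda(\phi)\|_2\le Aw_\phi$ for every atom, then $\|\sup_{\mathcal B}|\Lambda|\|_2\le CA$. The same holds for bilinear forms with $\|\Lambda(\phi,\phi')\|_2\le Aw_\phi w_{\phi'}$. It also holds when both $\mathcal B$ and the atoms are restricted to $j=0$.*

*Proof.* Since $g(y)=g(0)+\int g'(t)\chi_t(y)\,dt$,

$$\sup_{\mathcal B}|\Lambda|\le\sum_j\Big(|\Lambda(U^j)|+\int(1+|t|)\,|\Lambda(U^j\chi_t)|\,dt\Big).$$

Apply Minkowski's inequality. For a bilinear form, expand both arguments. ∎

**Lemma B.2.** *Let $O_1,\dots,O_n$ be i.i.d., and let $F_k,F_k'$ vanish outside the $k$th of $K$ disjoint sets. The average over $i\ne j$ of $K^{-1}\sum_kF_k(O_i)F'_k(O_j)$ has variance at most*

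$$\frac C{K^2}\sum_k\Big[\frac{\mathbb EF_k^2\,(\mathbb EF_k')^2+(\mathbb EF_k)^2\,\mathbb EF_k'^2}n+\frac{\mathbb EF_k^2\;\mathbb EF_k'^2}{n^2}\Big].$$

*The same bound holds for the average over all pairs from two independent samples of size $n$.*

*Proof.* By the Hoeffding decomposition, the variance is at most $C/n$ times the second moments of the two projections of the kernel, plus $C/n^2$ times the second moment of the kernel. Cross terms in $k$ vanish because the sets are disjoint. ∎

### B.2 Proof of the theorem

**Step 1: sampling error.** For atoms $\phi,\phi'$, apply Lemma B.2 given $\xi$, with $F_k=S\psi_k\phi$ and $F_k'=S\psi_k\phi'$. Jensen's inequality gives

$$\|\mathbb E_\xi F_k^2\|_2\le\int\psi_k^2\,(\bar P\phi^4)^{1/2}\le Cw_\phi^2/\lambda .$$

By (5) and Cauchy–Schwarz,

$$\|(\hat\Gamma-\Gamma_\xi)(\phi,\phi')\|_2^2\le\frac{Cw_\phi^2w_{\phi'}^2}K\Big(\frac{\delta^2}{n\lambda}+\frac1{n^2\lambda^2}\Big)=\frac{Cw_\phi^2w_{\phi'}^2\,\delta^4}{K\lambda\,n_{\rm sel}} .$$

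By (3) and Lemma B.1, $\sup_{\mathcal B\times\mathcal B}|\hat\Gamma-\Gamma_\xi|$ is small.

**Step 2: Taylor remainders.** Let $g$ be deterministic with $\|g(\cdot,y)\|_{(\beta)}\le C(1+|y|)$. Put $\varrho=U^j(g-g^\circ)$ with $j\le\ell$. On $I$ we have $|\varrho|\le Ch^\beta(1+|y|)$, and $\bar P(\pi(g-g^\circ))$ has bounded Hölder norm. So (4) gives $|M_k(\varrho)|\le C\lambda^\beta$ and $\|G_k(\varrho)\|_4\le C\delta h^\beta$. For an atom $\phi$, write

$$\Gamma_\xi(\varrho,\phi)=\frac1K\sum_k\big[M_k(\varrho)M_k(\phi)+M_k(\varrho)G_k(\phi)+G_k(\varrho)T_k(\phi)\big].$$

The middle terms are independent and centered. Using (3) and $\delta\le\kappa$,

$$\|\Gamma_\xi(\varrho,\phi)\|_2\le Cw_\phi\big(\lambda^{2\beta}+\lambda^\beta\delta K^{-1/2}+\delta^2h^\beta\big)\le Cw_\phi\delta^2h^\beta .$$

By Lemma B.1,

$$\sup_{b\in\mathcal B}|\Gamma_\xi(\varrho,b)|\ \text{ is small.} \tag{6}$$

Now $T_k(a_*)=\langle\psi_k,1\rangle=0$. Taking $g=a_*$ and $j=0$ in (6) shows that $\sup_b|\Gamma_\xi(a_*^\circ,b)|$ is small. Every $a\in\mathcal A$ has $a^\circ\in C\mathcal B$. Step 1 and the minimizing property (2) therefore imply that

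$$\sup_{b\in\mathcal B}|\Gamma_\xi(\hat a^\circ,b)|\ \text{ is small.} \tag{7}$$

**Step 3: a test function that isolates the perturbation.** For $i\le m$, let $g_i=(v_i-\bar Pv_i)\,a_*$. For $j\le\ell$, the selection cancels exactly:

$$T_k(U^jg_i)=\langle\psi_k,U^j\Delta_i\rangle=:z_{k,ji}.$$

Collect these in a vector $z_k\in\mathbb R^{m(\ell+1)}$. With $Z_k=\langle|\psi_k|,|\Delta|\rangle$, we have $|z_k|\le CZ_k$ and $\|Z_k\|_4\le C\delta$.

The Lipschitz bounds on $v$ and $a_*$ give $U^jg_i^\circ\in C\mathcal B$. Apply (7) to this function. Apply (6) to $\varrho=U^j(g_i-g_i^\circ)$, using the symmetry of $\Gamma_\xi$ and $\hat a^\circ\in C\mathcal B$. Adding the two bounds shows that

$$\frac1K\sum_kT_k(\hat a^\circ)\,z_k\ \text{ is small.} \tag{8}$$

By the definition of $R$,

$$T_k(g)=\langle\psi_k,\Delta^\top D(\pi g)\rangle+V_k(g),\qquad V_k(g)=M_k(g)+\langle\psi_k,R(\pi g)\rangle .$$

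For an atom, $\|V_k(\phi)\|_4\le C\kappa\delta w_\phi$, since $\lambda^\beta\le\delta^2\le\kappa\delta$. The vectors $V_k(\phi)z_k$ are independent over $k$, and they are centered by alignment. Their average therefore has norm at most $C\kappa\delta^2w_\phi/\sqrt K$. By (3) and Lemma B.1, $K^{-1}\sum_kV_k(\hat a^\circ)z_k$ is small.

Put $e=D(\pi\hat a^\circ)$. Assumptions 1–2 and the lower bound on $\Sigma$ give $\|e\|_{(\beta)}\le C$ for every possible $\hat a$. Hence

$$e=\sum_{j\le\ell}\theta_jU^j+O(h^\beta)\ \text{ on }I,\qquad \theta_0=e(x_0).$$

It follows that $\langle\psi_k,\Delta^\top e\rangle=z_k^\top\theta+O(h^\beta Z_k)$. The quantity $h^\beta K^{-1}\sum_kZ_k^2$ is small, so (8) yields that

$$\hat\Omega\,\theta\ \text{ is small},\qquad\text{where }\hat\Omega=\frac1K\sum_kz_kz_k^\top . \tag{9}$$

**Step 4: inverting $\hat\Omega$.** For a unit vector $\alpha=(\alpha_j)_{j\le\ell}$ with $\alpha_j\in\mathbb R^m$, let $u=\sum_j\alpha_jU^j$. Independence and condition 2 give $\mathrm{Cov}\langle\psi_k,\Delta\rangle\succeq L^{-1}\delta^2\,\mathrm{Id}$. Since $u$ varies by at most $C/K$ on a cell,

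$$\|\alpha^\top z_k\|_2\ge\delta\big(L^{-1/2}|u(x_k)|-C/K\big).$$

Equivalence of norms on polynomials gives $K^{-1}\sum_k|u(x_k)|^2\ge h^{-1}\int_I|u|^2-C/K\ge c$. As $K$ is large, $\mathbb E\hat\Omega\succeq c\delta^2\,\mathrm{Id}$.

Discarding the terms with $|z_k|>A\delta$ decreases $\hat\Omega$ and changes its mean by at most $C\delta^2/A^2$. Fix a large constant $A$, and apply Hoeffding's inequality to each entry of the truncated sum. For a smaller $c$, the event $E=\{\hat\Omega\succeq c\delta^2\,\mathrm{Id}\}$ then satisfies $\mathbb P(E^c)\le Ce^{-cK}$. By (3) and (9),

$$\mathbb P(E^c)\le Ch^{2\beta},\qquad \|e(x_0)\mathbf 1_E\|_2\le Ch^\beta . \tag{10}$$

**Step 5: the weighted average.** Let $\phi$ be an atom with $j=0$, and consider $\hat Q(\phi)$ as an estimate of $\bar P(\pi\phi)(x_0)$. Its bias is at most $Cw_\phi h^\beta$. Its expected sampling variance is at most $Cw_\phi^2/(nh)$. By (4) and the finite range, its distributional variance is at most $Cw_\phi^2\delta^2\lambda/h$. Both variances are at most $Cw_\phi^2h^{2\beta}$.

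The functions $\hat a_0$ and $y\hat a_0$ lie in $C\mathcal B$. By Lemma B.1, $\hat Q(\hat a_0)$ and $\hat Q(y\hat a_0)$ are within $Ch^\beta$, in $\|\cdot\|_2$, of

$$Q_0=\bar P(\pi\hat a_0)(x_0)\ge1/L\qquad\text{and}\qquad Q_1=\bar P(y\pi\hat a_0)(x_0).$$

Since $v_1(y)=y$, the definition of $D$ gives $Q_1=Q_0f(x_0)+(\Sigma e)_1(x_0)$. Therefore

$$|\hat f(x_0)-f(x_0)|\le C\big(|\hat Q(\hat a_0)-Q_0|+|\hat Q(y\hat a_0)-Q_1|+|e(x_0)|\big).$$

Use this bound on $E$ and the bound $2L$ on $E^c$. By (10), the risk is at most $Ch^{2\beta}$. ∎

## C Proof of Lower Bounds (Theorem 4.1)

Put $h=\min\{1,\max(\tau,1/n_{\rm sel})\}^{1/(2\beta+1)}$. Since $n_{\rm sel}\le n$, it suffices to prove a lower bound $ch^{2\beta}$. Also $h\ge\lambda$, because $\tau\ge\lambda^{\beta+1}$.

Fix a smooth $\Psi$ with $\mathbf 1_{[-1,1]}\le\Psi\le\mathbf 1_{[-2,2]}$, and let $t(x)=c_0h^\beta\Psi((x-x_0)/h)$. For small $c_0$, we have $\|t\|_{(\beta)}\le1/2$.

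We use the two-point bound [17, Theorem 2.2]. If two models give data laws with Kullback–Leibler divergence at most $1$, and their values of $f(x_0)$ differ by $s$, then every estimator has risk at least $cs^2$ under one of them.

### C.1 The case $1/n_{\rm sel}\ge\tau$

Let $Y\in\{-1,1\}$, and attach independent uniform signs $\zeta_b$ to bins of width $\lambda$. With $\delta_0=\delta/4$, set

$$P_\xi(y\mid x)=\frac{1+t(x)y}2\big(1+\delta_0\zeta_{b(x)}(y-t(x))\big),\qquad \pi(x,y)=\frac1{2(1+t(x)y)} . \tag{11}$$

Extend $\pi$ to $y\in\mathbb R$ by clipping $y$ to $[-1,1]$. Then $f=t$ and $\Delta=\delta_0\zeta_b(1-t^2)$. The model lies in $\mathcal M(\lambda,\delta,\delta)$ by Proposition 2.1(a). So does the model with $t\equiv0$.

Condition on all covariates, which makes the bins independent. Consider a bin with $N$ units and sign $\zeta$. Write $t_i=t(X_i)$ and $\bar t=c_0h^\beta$.

Let $Q$ give probabilities $\frac14,\frac14,\frac12$ to "recorded with $Y=1$", "recorded with $Y=-1$" and "unrecorded". Given $\zeta$, the result for unit $i$ has $Q$-density $1+\zeta g_i^t$, where

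$$g_i^t=\delta_0\big(S_iY_i+t_i(1-2S_i)\big).$$

Under $Q$, the variables $g_i^t$ and $g_i^0$ are centered, and

$$\mathbb E(g_i^t)^2=\delta_0^2(\tfrac12+t_i^2),\qquad \mathbb Eg_i^tg_i^0=\mathbb E(g_i^0)^2=\delta_0^2/2 .$$

We bound the divergence $\mathrm{KL}_N$ of the bin in two ways.

First, revealing $\zeta$ can only increase it. Given $\zeta$, each unit has $\chi^2$-divergence at most $\delta_0^2\bar t^2/(1-\delta_0)$. Hence $\mathrm{KL}_N\le C\bar t^2N\delta^2$.

Second, the density of the whole bin is

$$\Lambda_t=\frac12\sum_{\zeta=\pm1}\prod_i(1+\zeta g_i^t)=\sum_{|A|\text{ even}}\ \prod_{i\in A}g_i^t .$$

Terms with different index sets $A$ are orthogonal under $Q^{\otimes N}$. Therefore

$$\begin{aligned}\mathbb E_Q(\Lambda_t-\Lambda_0)^2&=\sum_{|A|\text{ even}}\delta_0^{2|A|}\Big[\prod_{i\in A}(\tfrac12+t_i^2)-2^{-|A|}\Big]\\&\le\bar t^2\sum_{k\ge2}k\binom Nk\delta_0^{2k}\le\bar t^2N(N-1)\delta_0^4\,e^{N\delta_0^2}.\end{aligned}$$

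The arithmetic–geometric mean inequality gives $\Lambda_0\ge(1-\delta_0^2)^{N/2}$. If $N\delta^2\le1$, it follows that

$$\mathrm{KL}_N\le\mathbb E_Q\frac{(\Lambda_t-\Lambda_0)^2}{\Lambda_0}\le C\bar t^2N(N-1)\delta^4 .$$

If $N\delta^2>1$, then $N\ge2$ and the first bound already implies this one. So for every $N$,

$$\mathrm{KL}_N\le C\bar t^2\min\{N\delta^2,\ N(N-1)\delta^4\}.$$

We have $\mathbb EN\le n\lambda$ and $\mathbb EN(N-1)\le(n\lambda)^2$. At most $Ch/\lambda$ bins meet the support of $t$. By (1), the total divergence is at most

$$C\,\frac h\lambda\,\bar t^2\min\{n\tau,(n\tau)^2\}\le Cc_0^2h^{2\beta+1}n_{\rm sel}\le Cc_0^2 .$$

For small $c_0$, the two-point bound gives risk at least $ch^{2\beta}$.

### C.2 The case $\tau>1/n_{\rm sel}$

Take $\pi\equiv1$, standard normal errors, and

$$\Delta(x)=\delta\lambda^{-1/2}\big(\mathsf B(x+\lambda)-\mathsf B(x)\big),$$

where $\mathsf B$ is Brownian motion on $[0,2]$. This RUP is regular by Proposition 2.1(b). Compare $f_0=0$ with $f_1(x)=\lambda^{-1}\int_x^{x+\lambda}t$. Both have bounded Hölder norm, so Assumption 1 holds for large $L$. Since $\lambda\le h$, we have $f_1(x_0)=c_0h^\beta$.

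Adding $f_1$ to $\Delta$ is the same as adding the drift $\tau^{-1/2}\int_0^x t$ to $\mathsf B$. By the Cameron–Martin formula and data processing, the divergence between the data laws is at most $\int t^2/(2\tau)\le2c_0^2$. The two-point bound completes the proof. ∎

## D Proof of Theorem 5.1

**(a)** Let $\gamma=\mathbb E\nu_b^2/(\mathbb E\nu_b)^2$, and define the matrix

$$G_{yy'}(x)=\gamma\,\frac{\mathbb E[p(y\mid x,\xi_b)\,p(y'\mid x,\xi_b)]}{\bar p(y\mid x)\,\bar p(y'\mid x)} .$$

Assumption 3 gives $\bar p\ge\mathbb Ep^2\ge1/L$. Hence $G$ has bounded Hölder norm and takes values in the compact convex set $\mathcal G=\{G=G^\top:\ L^{-1}\mathrm{Id}\preceq G\preceq L^4\,\mathrm{Id}\}$.

Each $p(\cdot\mid x,\xi_b)$ sums to one, so $G\bar p=\gamma\mathbf 1$. Thus

$$\bar p=\frac{G^{-1}\mathbf 1}{\mathbf 1^\top G^{-1}\mathbf 1}. \tag{12}$$

The right side is bounded and Lipschitz on $\mathcal G$, and $f=\sum_yy\,\bar p(y\mid\cdot)$. It therefore suffices to estimate $G(x_0)$.

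Put $h=(\lambda+1/(n^2\lambda))^{1/(2\beta+1)}$. We may assume that $h$ is small, since otherwise the estimator $0$ suffices. Take $I$ and $U$ as in Section 3.1, and use the $K\asymp h/\lambda$ bins contained in $I$. Let $x_b$ be their left endpoints, and let $\mathbf U_b=(U(x_b)^j)_{j\le\ell}$.

Let $N^{(d)}_{by}$ count the recorded units of dataset $d$ in bin $b$ with outcome $y$. For fixed $y,y'$, define

$$A_b=\frac{N^{(1)}_{by}N^{(1)}_{by'}-\mathbf 1\{y=y'\}N^{(1)}_{by}}{n(n-1)\lambda^2},\qquad B_b=\frac{N^{(1)}_{by}N^{(2)}_{by'}}{n^2\lambda^2}.$$

With both integrals taken over the bin,

$$\begin{aligned}\mathbb EA_b&=\frac{\mathbb E\nu_b^2}{\lambda^2}\iint\pi(x,y)\pi(x',y')\,\mathbb E[p(y\mid x,\xi_b)p(y'\mid x',\xi_b)]\,dx\,dx',\\ \mathbb EB_b&=\frac{(\mathbb E\nu_b)^2}{\lambda^2}\iint\pi(x,y)\pi(x',y')\,\bar p(y\mid x)\bar p(y'\mid x')\,dx\,dx' .\end{aligned}$$

Replace $x$ and $x'$ by $x_b$ in $p$ and $\bar p$ only. The factors involving $\pi$ are the same in both lines, so

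$$c\le\mathbb EB_b\le1,\qquad |\mathbb EA_b-G_{yy'}(x_b)\,\mathbb EB_b|\le C\lambda^{\min(\beta,1)}\le Ch^\beta . \tag{13}$$

Given the perturbations and the $\nu_b$, the function $\lambda^{-1}S\,\mathbf 1\{X\in\text{bin }b,\,Y=y\}$ has mean at most $1$ and second moment at most $1/\lambda$. The conditional means of $(A_b,B_b)$ are bounded and independent over $b$. For bounded deterministic $\alpha_b$, Lemma B.2 and the law of total variance give

$$\mathrm{Var}\Big(\frac1K\sum_b\alpha_bA_b\Big)+\mathrm{Var}\Big(\frac1K\sum_b\alpha_bB_b\Big)\le\frac CK\Big(1+\frac1{(n\lambda)^2}\Big)\le Ch^{2\beta}. \tag{14}$$

Set

$$\hat M=\frac1K\sum_bB_b\mathbf U_b\mathbf U_b^\top,\qquad \hat\theta=\hat M^{-1}\frac1K\sum_bA_b\mathbf U_b,$$

with $\hat\theta=0$ if $\hat M$ is singular. By (13), $\mathbb E\hat M\succeq c\,\mathrm{Id}$. By (14) and Chebyshev's inequality, $\hat M\succeq(c/2)\,\mathrm{Id}$ outside an event of probability at most $Ch^{2\beta}$.

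Let $\theta$ be the Taylor coefficients of $G_{yy'}$ at $x_0$ in the basis $(U^j)_{j\le\ell}$. When $\hat M$ is invertible,

$$\hat M(\hat\theta-\theta)=\frac1K\sum_b\mathbf U_b\,(A_b-B_b\mathbf U_b^\top\theta).$$

By (13) and (14), the right side has $\|\cdot\|_2\le Ch^\beta$.

Form the matrix of the intercepts $\hat\theta_0$ over all $y,y'$. Project it onto $\mathcal G$ in Frobenius norm and apply (12). Projection does not increase the error, and the resulting estimate of $f(x_0)$ is bounded on the exceptional events. Its risk is therefore at most $Ch^{2\beta}$.

For optimality, suppose $n\lambda\le1$. With $\delta=1$ we have $1/n_{\rm sel}\asymp1/(n^2\lambda)$ and $1/n_{\rm sel}\ge\lambda$. The models (11), with $\nu_b\equiv1$, satisfy Assumption 3. A second dataset doubles the divergence, so the argument of Section C.1 gives the matching lower bound.

**(b)** For the constants $t\in\{0,\frac12\}$ and for $y,\zeta\in\{-1,1\}$, let

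$$p_t(y\mid\zeta)=\frac{1+ty}2\Big(1+\frac{\zeta(y-t)}4\Big).$$

Take independent uniform signs $\zeta_b,\zeta_b'$, and let $\nu_b\equiv1$. Under hypothesis $t$, the perturbed law on bin $b$ is $p_t(\cdot\mid\zeta_b)$, so that $f\equiv t$. The selection function is drawn from the prior

$$\pi(x,y)=p_{1/2-t}(y\mid\zeta'_{b(x)}).$$

Every realization of $\pi$ satisfies Assumption 3.

Under either hypothesis, a unit in a bin is recorded with outcome $y$ with probability $p_0(y\mid s)\,p_{1/2}(y\mid s')$, where $s,s'$ are independent uniform signs attached to that bin. The two data laws are therefore identical, while the values of $f(x_0)$ differ by $\frac12$. The Bayes risk under equal prior weights, and hence the minimax risk, is at least $\frac1{16}$. ∎
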